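\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the scaling criterion for causal discovery in heavy-tailed linear structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremes of a linear structural equation model with non-negative weights and heavy-tailed noise determine a causal order of its variables. Krali (2025) showed that such an order can be built node by node, by comparing the scalings of partially rescaled maxima. We give a short, self-contained proof of this criterion. It consists of an induction on the structural equations, a two-sided bound for maxima and the identity $x\vee y=x+y-x\wedge y$, and it needs neither path analysis nor the form of the angular measure. Source nodes and descendants are treated together through a characterisation of ancestral sets, from which we also recover the consistency of the ordering algorithm.

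\medskip\noindent
{\em AMS 2020 Subject Classifications:} 60G70; 62D20; 62G32; 62H22

\noindent
\textbf{Keywords:} ancestral set; causal order; heavy tails; linear structural equation model; regular variation; scaling
\end{abstract}

\section{Introduction and motivation}

A flood travels downstream, and a large loss passes from a firm to its creditors. When noise is heavy-tailed, an extreme observation typically stems from a single shock, and the way in which that shock spreads reveals the direction of cause and effect.

We study this phenomenon in the linear structural equation model
\begin{equation}\label{lsem}
X_i=\sum_{p\in\pa(i)}c_{ip}X_p+s_{ii}Z_i,\qquad i\in V=\{1,\ldots,d\},
\end{equation}
on a directed acyclic graph (DAG), where $\pa(i)$ is the set of parents of $i$, the $Z_i$ are independent non-negative innovations, $s_{ii}>0$, and $c_{ip}>0$ for $p\in\pa(i)$. A zero weight thus means that the edge is absent. Following \citet{K}, we call this model an LSEM+.

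Two approaches to ordering its variables are relevant here. One uses the causal tail coefficient of \citet{gnecco}, which has been extended to homogeneous models by \citet{RB} and equipped with an asymptotic theory by \citet{BK}. The other uses scalings of maxima and was introduced by \citet{KK21} for the max-linear models of \citet{gk}. Our subject is the scaling criterion for the LSEM+, the main result of \citet[Theorems 1 and 2]{K}. All numbering and comparisons refer to the first arXiv version of that paper.

The original proof has three stages. First, sums over paths are split according to whether the paths visit a given node, which leads to a dominance property of the coefficient matrix. Next, the exponent and angular measures are computed from a theorem on sums of regularly varying vectors. Finally, each direction of each theorem is proved by evaluating the scalings, with the converse directions requiring a partition of the innovations by the relative sizes of their coefficients. \citet[Theorem 4]{KK25} give the max-linear counterpart. They write differences of scalings as sums over the innovations, and take the dominance property and the angular measure from \citet{GKO}. These are the closest arguments known to us.

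In this paper we simplify all three stages. Dominance follows from a one-line induction on the rows of the coefficient matrix. The scalings follow from bounding a maximum of node variables between a maximum and a sum of independent scalars, so that no limit measure has to be found. Rewriting the criterion in terms of minima then gives a sum of non-positive terms, from which both directions of both theorems can be read off. Our two lemmas state known facts, and we credit them below. The contribution is the proof, which is given in full and invokes no outside theorem on the model.

Section~\ref{graphs} treats the coefficient matrix and Section~\ref{rv} the scalings. Section~\ref{learn} states the criterion and its consequence for estimation. Appendix~\ref{apprv} recalls the definition of a scaling, Appendix~\ref{proofs} gives the entire proof of the criterion, and Appendix~\ref{appcons} deals with consistency.

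\section{Graphs and linear structural equation models}\label{graphs}

\subsection{Vocabulary and notation}

We write $\an(i)$ for the set of ancestors of $i$ and put $\An(i)=\an(i)\cup\{i\}$. For $J\subseteq V$, let $\an(J)=\bigcup_{j\in J}\an(j)$. The set $J$ is \emph{ancestral} if $\an(J)\subseteq J$, and $j$ is a \emph{source node} if $\an(j)=\emptyset$. A \emph{causal order} lists every node before all its ancestors. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors hold entrywise.

\subsection{The innovation coefficient matrix}

Successive substitution in \eqref{lsem} gives $\bs X=A\bs Z$ for a non-negative matrix $A=(a_{ik})$. Its rows $\bs u_1,\ldots,\bs u_d$ obey the structural equations
\begin{equation}\label{rows}
\bs u_i=\sum_{p\in\pa(i)}c_{ip}\bs u_p+s_{ii}\bs e_i,
\end{equation}
where $\bs e_i$ is the $i$-th unit vector. Induction from parents to children shows that
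\begin{equation}\label{support}
a_{ik}>0\quad\Longleftrightarrow\quad k\in\An(i).
\end{equation}
Dividing each $X_i$ by $\|\bs u_i\|$ yields another LSEM+ on the same DAG, whose rows have unit norm. We call this model \emph{standardised}.

The first lemma says that, after standardisation, a shock is largest at the node where it arises.

\begin{lemma}\label{dom}
In a standardised LSEM+, $a_{ik}<a_{kk}$ for all $i\neq k$.
\end{lemma}

This is Lemma 1 of \citet{K}; the max-linear version is in \citet[Lemma A.1]{GKO}. The inequality $a_{kk}\bs u_i\geq a_{ik}\bs u_k$ behind it is the path product inequality for inverse $M$-matrices \citep{W,JS}. We obtain it directly from \eqref{rows}.

\section{Regular variation and scalings}\label{rv}

We work throughout in the setting of \citet{K}.

\medskip\noindent
\textbf{Assumptions A:}
\begin{enumerate}
\item[(A1)] The $Z_k$ are independent and non-negative, and $t^2\,\PP(Z_k>t)\to1$ as $t\to\infty$.
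\item[(A2)] The LSEM+ is standardised, that is, $\|\bs u_i\|=1$ for all $i\in V$.
\end{enumerate}

The squared \emph{scaling} of a weighted maximum $M=\bigvee_{r\in V}w_rX_r$, with $w_r\geq0$, is its tail constant
\begin{equation}\label{tail}
\sigma_M^2=\lim_{t\to\infty}t^2\,\PP(M>t).
\end{equation}
This is the usual definition through the angular measure, written in another way; see Appendix~\ref{apprv}.

\begin{lemma}\label{scal}
Under Assumptions A, the limit \eqref{tail} exists and equals $\sum_{k\in V}\bigvee_{r\in V}w_r^2a_{rk}^2$. In particular, each $X_i$ has scaling one.
\end{lemma}

For unit weights the formula appears in \citet[Lemma 6]{KK21} and \citet[Lemma 2]{K}. Our proof rests on the classical argument that sums and maxima of independent heavy-tailed variables have equivalent tails \citep[\S\,VIII.8]{F}, which we include. Comparison with the largest contribution of a single innovation is also used by \citet{gnecco} and \citet[Lemmas 13 and 14]{RB}.

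\section{Structure learning}\label{learn}

\subsection{Identification of ancestral sets}

For a non-empty set $J\subseteq V$ put $M_J=\bigvee_{r\in J}X_r$, and for $i\notin J$ and $a>1$ define
\begin{equation}\label{delta}
\Delta_a(i,J)=\sigma^2_{X_i\vee aM_J}-\sigma^2_{X_i\vee M_J}-(a^2-1)\sigma^2_{M_J}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions A hold, and let $\emptyset\neq J\subseteq V$, $i\notin J$ and $a>1$. With $x_k=a_{ik}^2$ and $y_k=\bigvee_{r\in J}a_{rk}^2$,
\begin{equation}\label{key}
\Delta_a(i,J)=\sum_{k\in V}\big\{x_k\wedge y_k-x_k\wedge(a^2y_k)\big\}\leq0 .
\end{equation}
Moreover, $\Delta_a(i,J)=0$ if $J$ is ancestral, and $\Delta_a(i,J)<0$ if $i\in\an(J)$.
\end{theorem}

The $k$-th term in \eqref{key} is non-zero precisely when $0<y_k<x_k$, that is, when the $k$-th shock reaches $J$ but is larger at $i$ than anywhere in $J$. A shock that reaches an ancestral set must have started there, and so it is largest there. If $J$ omits one of its ancestors, the shock of that ancestor gives a non-zero term.

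\subsection{Identification of source nodes and descendants}

Write $M_{i,aj,aI}=X_i\vee aM_{I\cup\{j\}}$, $M_{i,j,I}=X_i\vee M_{I\cup\{j\}}$ and $M_{j,I}=M_{I\cup\{j\}}$. Taking $J=I\cup\{j\}$ gives the criterion in its original form.

\begin{theorem}[{\citealp[Theorems 1 and 2]{K}}]\label{crit}
Let Assumptions A hold, let $I$ be an ancestral set, possibly empty, and let $j\notin I$. For every $a>1$ and $i\notin I\cup\{j\}$,
\begin{equation}\label{ineq}
\sigma^2_{M_{i,aj,aI}}-\sigma^2_{M_{i,j,I}}\leq(a^2-1)\sigma^2_{M_{j,I}},
\end{equation}
and the inequality is strict if $i\in\an(j)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\an(j)\subseteq I$;
\item[(ii)] for every $a>1$, equality holds in \eqref{ineq} for all $i\notin I\cup\{j\}$;
\item[(iii)] for some $a>1$, equality holds in \eqref{ineq} for all $i\notin I\cup\{j\}$.
\end{enumerate}
For $I=\emptyset$, the right-hand side of \eqref{ineq} is $a^2-1$, and (i) says that $j$ is a source node.
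\end{theorem}

If two nodes outside $I$ satisfy (iii), then both have all their ancestors in $I$, so neither is an ancestor of the other. This is Corollary 2 of \citet{K}.

\begin{example}
Consider the DAG $2\to1$, with $X_2=Z_2$ and $X_1=(1-c^2)^{1/2}Z_1+cZ_2$ for some $c\in(0,1)$. Formula \eqref{key} gives
\[
\Delta_a(1,\{2\})=0,\qquad \Delta_a(2,\{1\})=c^2-1\wedge(a^2c^2)<0,
\]
which identifies node $2$ as the source. The original proof attributes strictness to the ancestor $i$ lying in the set $\{k:a_{jk}<a_{ik}\leq a\,a_{jk}\}$. For $i=2$, $j=1$ and $ac<1$ that set is empty, so one further case is needed there, although the conclusion is unaffected. Formula \eqref{key} requires no such distinction.
\end{example}

\begin{remark}
The tail index plays no special role. Suppose that $t^\alpha\,\PP(Z_k>t)\to1$ for some $\alpha>0$ and that $\sum_ka_{ik}^\alpha=1$ for all $i$. Then the statements above and the proofs in Appendix~\ref{proofs} hold with squares replaced by $\alpha$-th powers, and with $O(t^{-4})$ replaced by $O(t^{-2\alpha})$.
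\end{remark}

\subsection{Consistency of the estimated causal order}\label{alg}

Algorithm 1 of \citet{K} fixes $a>1$ and $\varepsilon>0$ and starts from an empty list $I$. Let $\hat\Delta_{ij}^I$ be obtained from $\Delta_a(i,I\cup\{j\})$ by estimating the three scalings. While at least two nodes remain outside $I$, the algorithm computes
\[
q_j=\min_{i\notin I\cup\{j\}}\hat\Delta^I_{ij}\quad(j\notin I),\qquad q=\max_{j\notin I}q_j,
\]
and adds to the front of $I$ all nodes $j$ with $q-q_j\leq\varepsilon|q|$. If a single node remains, it is added to the front. The order among nodes added together will not matter.

\begin{proposition}[{\citealp[Proposition 3]{K}}]\label{cons}
Let Assumptions A hold. If the estimated scalings converge in probability to the true ones, then the probability that the algorithm returns a causal order tends to one.
\end{proposition}

Appendix~\ref{appcons} proves this and checks the hypothesis for the estimators of \citet{K}.

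\section{Conclusion}

The scaling criterion tests whether a set of nodes is ancestral. It works because a shock reaches exactly the node where it arises and the descendants of that node, and because after standardisation it is largest at its origin. Identity \eqref{key} turns these two facts into the criterion. Non-negativity of the weights is used in both lemmas, and our argument does not cover weights of either sign.

\appendix

\section{Scalings and the angular measure}\label{apprv}

The theorems of \citet{K} are stated for a regularly varying $\bs X$ with angular measure $H_{\bs X}$. This means that $t^2\,\PP\{(\|\bs X\|/t,\bs X/\|\bs X\|)\in\cdot\,\}$ converges vaguely to $2\rho^{-3}\,\mathrm d\rho\times H_{\bs X}$ on $(0,\infty]\times\Theta$, where $\Theta$ is the non-negative part of the unit sphere. For $M=g(\bs X)$ with $g(\bs x)=\bigvee_rw_rx_r$, the squared scaling is defined there as $\int_\Theta g^2\,\mathrm dH_{\bs X}$. The set $\{(\rho,\bs\omega):\rho\,g(\bs\omega)>1\}$ is bounded away from $\rho=0$ and its boundary is null, so
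\begin{equation}\label{polar}
\lim_{t\to\infty}t^2\,\PP(M>t)=\int_\Theta\int_{1/g(\bs\omega)}^\infty2\rho^{-3}\,\mathrm d\rho\,\mathrm dH_{\bs X}(\bs\omega)=\int_\Theta g^2\,\mathrm dH_{\bs X}.
\end{equation}
Thus the definition agrees with \eqref{tail}. The same calculation applies to any rescaled subvector of $\bs X$ of which $M$ is a weighted maximum.

\section{Proofs for Sections \ref{graphs}--\ref{learn}}\label{proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{dom}}]
Fix $k$. We show that $\bs u_i\geq(a_{ik}/a_{kk})\bs u_k$ for all $i$, by induction from parents to children. For $i=k$ this is trivial. For $i\neq k$, equation \eqref{rows} and the induction hypothesis give
\[
\bs u_i\;\geq\;\sum_{p\in\pa(i)}c_{ip}\frac{a_{pk}}{a_{kk}}\,\bs u_k+s_{ii}\bs e_i\;=\;\frac{a_{ik}}{a_{kk}}\,\bs u_k+s_{ii}\bs e_i,
\]
where the equality is the $k$-th coordinate of \eqref{rows}. This completes the induction. All vectors are non-negative and $s_{ii}>0$, so the display also gives $1=\|\bs u_i\|>(a_{ik}/a_{kk})\|\bs u_k\|=a_{ik}/a_{kk}$.
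\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{scal}}]
Put $b_k=\bigvee_rw_ra_{rk}$ and $Y_k=b_kZ_k$. Since $M=\bigvee_r\sum_kw_ra_{rk}Z_k$ and all terms are non-negative,
\[
\bigvee_kY_k\;\leq\;M\;\leq\;\sum_kY_k .
\]
Fix $\delta\in(0,1)$. If the sum exceeds $t$, then one $Y_k$ exceeds $(1-\delta)t$ or two of them exceed $\delta t/d$. By (A1), the probability that two of the $Y_k$ exceed a fixed positive multiple of $t$ is $O(t^{-4})$. The Bonferroni and union bounds therefore give
\[
\sum_k\PP(Y_k>t)-O(t^{-4})\;\leq\;\PP(M>t)\;\leq\;\sum_k\PP\{Y_k>(1-\delta)t\}+O(t^{-4}).
\]
After multiplication by $t^2$, the two bounds tend to $\sum_kb_k^2$ and $(1-\delta)^{-2}\sum_kb_k^2$. Now let $\delta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{scal} and the identity $x\vee y=x+y-x\wedge y$,
\[
\Delta_a(i,J)=\sum_k\big\{x_k\vee(a^2y_k)-x_k\vee y_k-(a^2-1)y_k\big\}=\sum_k\big\{x_k\wedge y_k-x_k\wedge(a^2y_k)\big\}.
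\]
As $a>1$, the $k$-th term is negative if $0<y_k<x_k$ and zero otherwise. This proves \eqref{key}.

If $J$ is ancestral, then $y_k=0$ for $k\notin J$ by \eqref{support}, and $y_k\geq a_{kk}^2>x_k$ for $k\in J$ by Lemma \ref{dom}. Hence every term is zero.

If $i\in\an(J)$, then $y_i>0$ by \eqref{support}, and $y_i<a_{ii}^2=x_i$ by Lemma \ref{dom}, because $i\notin J$. Hence the $i$-th term is negative.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{crit}}]
Apply Theorem \ref{main} with $J=I\cup\{j\}$. Inequality \eqref{ineq} reads $\Delta_a(i,J)\leq0$, and it is strict for $i\in\an(j)$. Under (i) the set $J$ is ancestral, which gives (ii) and hence (iii). If (i) fails, some $i\notin J$ lies in $\an(j)$, so (iii) fails. The last assertion holds because $\sigma^2_{X_j}=1$.
\end{proof}

\section{Consistency of the algorithm}\label{appcons}

\begin{proof}[\textbf{Proof of Proposition \ref{cons}}]
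Choose $\gamma>0$ such that every non-zero $\Delta_a(i,J)$ is at most $-\gamma$. Let $\eta$ be the largest error $|\hat\Delta^I_{ij}-\Delta_a(i,I\cup\{j\})|$ over the finitely many triples $(i,j,I)$. Since $\eta\to0$ in probability, it suffices to show that the output is a causal order whenever $(2+\varepsilon)\eta<\gamma$.

Suppose that the current set $I$ is ancestral, as it is at the start, and that at least two nodes remain. By Theorem \ref{crit}, $|q_j|\leq\eta$ if $\an(j)\subseteq I$, and $q_j\leq\eta-\gamma$ otherwise. Acyclicity provides a node of the first kind, so $|q|\leq\eta$. Every selected node satisfies
\[
q_j\geq q-\varepsilon|q|\geq-(1+\varepsilon)\eta>\eta-\gamma,
\]
and therefore has all its ancestors in $I$. A maximiser of $q_j$ is always selected, so $I$ grows and stays ancestral. A single remaining node also has all its ancestors in $I$. Thus every node is placed before its ancestors.
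\end{proof}

To check the hypothesis of Proposition \ref{cons}, we quote a standard result \citep[\S\,9.2]{R}, which is not used in Appendix~\ref{proofs}. Take $n$ independent copies of a non-negative regularly varying vector $\bs W$, with radii $R_\ell$, angles $\bs\omega_\ell$ and $m$-th largest radius $R^{(m)}$. If $m\to\infty$ and $m/n\to0$, then for every continuous function $f$ on the sphere,
\[
\frac1m\sum_{\ell=1}^nf(\bs\omega_\ell)\,\bs 1\{R_\ell\geq R^{(m)}\}\;\overset{P}{\longrightarrow}\;\frac{1}{H_{\bs W}(\Theta)}\int_\Theta f\,\mathrm dH_{\bs W}.
\]
For independent observations with standard margins, which form the input of the algorithm, the estimators of \citet{K} are such averages multiplied by $\sum_{r\in S}w_r^2$. Here $\bs W=(w_rX_r)_{r\in S}$ is a rescaled subvector and $f$ is the square of a weighted maximum. By \eqref{polar} and Lemma \ref{scal},
\[
H_{\bs W}(\Theta)=\sum_{r\in S}\int_\Theta\omega_r^2\,\mathrm dH_{\bs W}=\sum_{r\in S}w_r^2 .
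\]
The estimators therefore converge in probability to $\int_\Theta f\,\mathrm dH_{\bs W}$, which by \eqref{polar} is the required squared scaling.

\end{document}
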